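\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{The most powerful partial sorting tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A partial sorting test interrupts a sorting algorithm and examines the running maximum of the array. Bisewski, Jansen and Nazarathy introduced such a test for bubble sort and asked whether other algorithms do better. We answer this question for all algorithms that perform a predetermined sequence of comparisons between neighbouring entries. For every budget of $cn^2$ comparisons and every local alternative with independent observations, we determine the largest possible asymptotic power and construct an algorithm that attains it. There is a sharp threshold at $c=1/4$, half the cost of a complete bubble sort. Below it, every algorithm is blind to some fixed change-point alternative. At the threshold, a single running maximum recovers the whole two-parameter sequential empirical process and has as much local power as the raw data. It also yields a test that is consistent against ergodic serial dependence of any form, subject to a mild rate condition and the absence of ties.
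\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be real observations and let $F_0$ be a continuous cdf. The hypothesis
\[
H_0\colon\ X_1,\dots,X_n \text{ are iid with cdf } F_0
\]
can fail because the distribution is wrong, because it changes along the sample, or because the observations are dependent. The Kolmogorov--Smirnov test looks only at the sorted sample and therefore discards all evidence carried by the order.

Bisewski, Jansen and Nazarathy \cite{BJN} proposed to stop the sorting early. They run $\beta n$ passes of bubble sort and record the running maximum of the resulting array, which we call its \emph{frontier}. They prove a law of large numbers and a functional central limit theorem for the ecdf of the frontier, and obtain a distribution-free test that reacts to the values and to their order. Their paper ends with two questions. The first is whether a different sorting algorithm gives a better test, and they suspect that less efficient algorithms may help. The second is whether power can be gained by combining several sorting levels.

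In this paper we find the best algorithm and the best test among all \emph{networks}, by which we mean predetermined sequences of compare-and-swap operations on neighbouring entries. This class contains any number of passes of bubble sort, cocktail sort, odd--even transposition sort and insertion sort. We allow every test that is a function of the frontier.

The answer is expressed through a \emph{profile} $\tau\colon[0,1]\to[0,1]$. Think of an observer who is told whether $F_0(X_i)\le u$, for each level $u$ and each $i\le n\tau(u)$. Define the cost of the profile as
\begin{equation}\label{eq:cost}
\kappa(\tau)=\frac12\iint_{0<u<v<1}\Big(\max_{[u,v]}\tau\Big)^2\dd u\dd v .
\end{equation}
We prove that a network making $cn^2$ swaps reveals asymptotically no more than such an observer knows, for some profile with $\kappa(\tau)\le c$. Conversely, for every profile we build a network with $(\kappa(\tau)+o(1))n^2$ comparisons whose frontier has all of that observer's local power. Together these results give an exact formula for the optimal power at every budget.

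The construction has to overcome a mismatch of dimensions. The data form a cloud of points $(i/n,F_0(X_i))$ in the unit square, while the frontier is one monotone curve. For bubble sort, the fluctuations of the frontier follow those of the cloud along a single path in the square. In our networks this path runs back and forth and fills the whole region $t\le\tau(u)$ in the limit.

The profile $\tau\equiv1$ has cost $1/4$, and this value is a sharp threshold. With $(1/4+o(1))n^2$ comparisons, one frontier attains the local power of the raw data, so no combination of sorting levels can improve on it. With a smaller constant, there is a fixed change-point alternative that no test based on the frontier can detect. Bubble sort turns out to be suboptimal at every level. The suspicion in \cite{BJN} is thus correct in that local power requires quadratically many swaps, but comparisons that do not swap bring no benefit.

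It was also reported in \cite{BJN} that the bubble sort test showed no consistent advantage on autoregressive and hidden Markov data. We prove that a small modification of our network detects serial dependence of any form, under a rate condition that may be arbitrarily slow. For these alternatives we establish consistency, but not optimal local power.

Several of our tools are known. Networks of adjacent comparisons are called primitive in \cite[Sec.~5.3.4]{Knuth}. Their action is described by a min-plus formula, which appears as the envelope property of exclusion processes \cite{Sep} and as a formula for the Demazure product of permutations \cite{Tiskin,CP,Pflueger}. Defant \cite{Defant} used it to find the limit shapes of partially sorted permutations for a large family of networks; this is the closest work after \cite{BJN}. See \cite{AHR,PT} for related limit shapes. These papers do not consider testing. The sequential empirical process and its use against changing distributions are classical \cite{BW,KP,CH}. To our knowledge the cost formula \eqref{eq:cost}, the optimal networks and the threshold are new.

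We describe the networks and the test in Section~\ref{sec:procedure} and state the theorems in Section~\ref{sec:main}. Section~\ref{sec:frontier} treats the frontier of a general network. Section~\ref{sec:converse} bounds what it can reveal, Section~\ref{sec:construction} shows that the bound is attained, and Section~\ref{sec:consistency} proves consistency. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:discussion} lists open problems.

\section{The Test Procedure}\label{sec:procedure}

The operator $\mathsf S_k$ compares entries $k$ and $k+1$ of an array and swaps them if the first is larger. A \emph{network} is a finite composition of such operators, and its \emph{size} is the number of factors. Networks commute with nondecreasing transformations of the entries, so we work with $U_i=F_0(X_i)$. Under $H_0$ these are iid uniform. The \emph{frontier} is the vector $M=(M_1,\dots,M_n)$, where $M_i$ is the largest of the first $i$ entries after the network has been applied to $(U_1,\dots,U_n)$. For bubble sort, the ecdf of $M$ is the empirical bubble sort curve of \cite{BJN}.

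Apply a network to a strictly decreasing array, and let $\sigma(i)$ be the initial position of the entry that ends in position $i$. We call $\sigma(1),\dots,\sigma(n)$ the \emph{listing} of the network and define its \emph{counts} by
\[
r(j,i)=\#\{k\le i:\sigma(k)\le j\},\qquad 0\le i,j\le n .
\]
Every permutation $\sigma$ is the listing of a network whose size is the number of inversions of $\sigma$. Indeed, a shortest sequence of adjacent transpositions producing $\sigma$ exchanges each pair of entries at most once. On a decreasing array, each of these exchanges therefore moves the larger entry to the right.

A \emph{profile} is an upper semicontinuous function $\tau\colon[0,1]\to[0,1]$. For $\eta>0$ its enlargement is the profile
\[
\tau^\eta(u)=\min\Big\{1,\ \eta+\max_{|v-u|\le\eta}\tau(v)\Big\}.
\]
The following procedure takes a profile $\tau$ and an integer $m=m_n$. We always assume that $m\to\infty$ and $m^{10}/n\to0$.

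\begin{itemize}
\item[\textbf{1}] \textbf{Blocks and stages:}
Put $p_a=\fl{an/m}$, and let block $a$ consist of the positions $p_{a-1}+1,\dots,p_a$. Put $\delta=1/(2m^2)$. For $l=1,\dots,m^2-1$, let $u_l=l/m^2$ and let $a_l\in\{1,\dots,m\}$ be congruent to $l$ modulo $m$. Call stage $l$ \emph{active} if $a_l/m\le\tau^{1/m}(u_l)$.

\item[\textbf{2}] \textbf{Listing:}
Start with an empty list and go through the active stages in increasing order. At stage $l$, consider the last $\fl{(u_l-\delta)n/m}$ positions of block $1$ and the last $\fl{u_ln/m}$ positions of each of the blocks $2,\dots,a_l$. Append those not yet listed, from left to right, and let $i_l$ be the resulting length of the list. At the end, append all remaining positions from left to right.

\item[\textbf{3}] \textbf{Partial sorting:}
Apply a smallest network with this listing to the data, and compute the frontier $M$.

\item[\textbf{4}] \textbf{Readings:}
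For each active stage, compute
\begin{equation}\label{eq:reading}
\hat K_l=n^{-1/2}\big(r(p_{a_l},i_l)-p_{a_l}M_{i_l}\big).
\end{equation}

\item[\textbf{5}] \textbf{Test conclusion:}
For an omnibus test, take $\tau\equiv1$ and reject $H_0$ if $\hat D_n=\max_l|\hat K_l|$ exceeds the $(1-\alpha)$-quantile of $\sup|K|$. Here $K$ is the Kiefer process, the continuous centred Gaussian process on $[0,1]^2$ with covariance $(t\wedge t')(u\wedge u'-uu')$. Against a specified alternative, use the linear combination of the readings given in Section~\ref{sec:power}.
\end{itemize}

The listing is arranged so that, with high probability, $M_{i_l}$ is an order statistic of the first $p_{a_l}$ observations. It then reports on the data near the point $(a_l/m,u_l)$. Given $(t,u)$ with $t\le\tau(u)$, take the smallest $l$ with $a_l=\max\{1,\lceil mt\rceil\}$ and $|u_l-u|\le1/m$. This stage is active, and we write $\hat K_n(t,u)=\hat K_l$.

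\section{Main Results}\label{sec:main}

Under $H_0$ we take the data to be the first $n$ terms of one iid sequence. Put
\[
Z_j(u)=\#\{i\le j:U_i\le u\},\qquad K_n(t,u)=n^{-1/2}\big(Z_{\fl{nt}}(u)-\fl{nt}u\big).
\]
Then $K_n$ converges weakly to $K$ in the uniform norm \cite[Th.~2.12.1]{VW}. For a sequence of networks with counts $r_n$, write $\rho_n(t,s)=r_n(\fl{nt},\fl{ns})/n$. Counts are $1$-Lipschitz in each argument, so a subsequence of $\rho_n$ always converges uniformly to a continuous limit. We begin with the limiting curve of a general network and its fluctuations, proved in Section~\ref{sec:frontier}.

\begin{theorem}\label{thm:curve}
Suppose that $\rho_n\to\rho$ uniformly, and put $\mu(s)=\sup_{0<t\le1}\rho(t,s)/t$. Let $s\in(0,1)$ be such that $\rho_n(\gamma,s)=0$ for some $\gamma>0$ and all large $n$. Then $M_{\fl{ns}}\to\mu(s)$ almost surely under $H_0$. If also $\sqrt n\sup|\rho_n-\rho|\to0$ and $\mu(s)<1$, then
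\[
\sqrt n\big(M_{\fl{ns}}-\mu(s)\big)\ \Rightarrow\ \max\Big\{-\frac{K(t,\mu(s))}{t}:\ t>0,\ \rho(t,s)=t\mu(s)\Big\},
\]
jointly for any finite number of such $s$.
\end{theorem}

We now turn to power. Let $\HH$ be the space of $h\in L^2([0,1]^2)$ with $\int_0^1h(t,u)\dd u=0$ for almost every $t$. A \emph{local alternative with score $h$} is a sequence of laws $\p_{n,h}$ under which $U_1,\dots,U_n$ are independent with densities $f_{n,1},\dots,f_{n,n}$ satisfying
\[
2\sqrt n\,\Big(\sqrt{f_{n,\lceil nt\rceil}(u)}-1\Big)\to h(t,u)\quad\text{in }L^2([0,1]^2).
\]
We let $\p_{n,0}$ be the null law. This framework includes regular changes of location, scale and shape, as well as trends and change points, of size $n^{-1/2}$. Write $\Phi$ for the standard normal cdf and $z_\alpha=\Phi^{-1}(1-\alpha)$. The best test of level $\alpha$ based on the raw data has limiting power $\Phi(\|h\|-z_\alpha)$.

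For a profile $\tau$, consider the closed sets $\Lambda_t=\{u:\tau(u)\ge t\}\cup\{0,1\}$. The components of $[0,1]\setminus\Lambda_t$ are the \emph{gaps} at time $t$. Define $\Pi_\tau h$ by keeping $h(t,\cdot)$ on $\Lambda_t$ and replacing it on each gap by its average over that gap. This is an orthogonal projection of $\HH$. Our central result is the following formula. A test may be randomized, and a network may be drawn at random independently of the data, in which case the test may also depend on the network drawn.

\begin{theorem}\label{thm:power}
Let $h\in\HH$, $c\ge0$ and $\alpha\in(0,1)$, and put
\[
V_h(c)=\sup\{\|\Pi_\tau h\|:\ \tau\text{ is a profile with }\kappa(\tau)\le c\}.
\]
For any networks of size at most $(c+o(1))n^2$ and any tests of asymptotic level $\alpha$ based on their frontiers, the upper limit of the power under $\p_{n,h}$ is at most $\Phi(V_h(c)-z_\alpha)$. There are such networks and tests whose power converges to this value.
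\end{theorem}

In particular $V_h(0)=0$, and $V_h(c)=\|h\|$ for $c\ge1/4$. Theorem~\ref{thm:power} follows from two stronger statements, in which a single profile serves all alternatives at once. The first, proved in Section~\ref{sec:converse}, needs no regularity assumption on the networks.

\begin{theorem}\label{thm:converse}
For every sequence of deterministic networks there are a profile $\tau$ and a subsequence along which the following hold.
\begin{itemize}
\item[(a)] Under $H_0$, the number of swaps is almost surely at least $(\kappa(\tau)-o(1))n^2$.
\item[(b)] For every $h\in\HH$, the total variation distance between the laws of the frontier under $\p_{n,h}$ and under $\p_{n,\Pi_\tau h}$ tends to $0$.
\item[(c)] Suppose that $\tau\not\equiv1$, as is the case if $\kappa(\tau)<1/4$. Then there are $t_0<1$ and a continuous nonuniform distribution such that drawing the observations $U_i$ with $i>t_0n$ from this distribution changes the law of the frontier by $o(1)$ in total variation.
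\end{itemize}
\end{theorem}

Part (a) counts only the comparisons that swap. An implementation that saves time by skipping idle comparisons is therefore subject to the same bound. The second statement, proved in Section~\ref{sec:construction}, is the matching construction.

\begin{theorem}\label{thm:construction}
For every profile $\tau$, the network of Section~\ref{sec:procedure} has size at most $(\kappa(\tau)+o(1))n^2$, and
\[
\sup_{t\le\tau(u)}|\hat K_n(t,u)-K_n(t,u)|\to0
\]
in probability under $H_0$. For every $h\in\HH$ with $\Pi_\tau h\neq0$, a linear combination of the readings gives a test of asymptotic level $\alpha$ with limiting power $\Phi(\|\Pi_\tau h\|-z_\alpha)$ under $\p_{n,h}$.
\end{theorem}

Finally we consider fixed alternatives. Choose any sequence $\zeta_n\to0$ with $\zeta_n\ge n^{-1/2}$, and consider data for which there is a deterministic function $G$ with
\begin{equation}\label{eq:rate}
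\sup_{t,u}\big|n^{-1}Z_{\fl{nt}}(u)-G(t,u)\big|=O_{\p}(\zeta_n).
\end{equation}
For example, take $\zeta_n=1/\log n$. Chebyshev's inequality on a grid shows that \eqref{eq:rate} then holds for every stationary sequence with a continuous marginal for which the covariance of $\one\{U_1\le u\}$ and $\one\{U_{k+1}\le u\}$ decays like some power of $k$, uniformly in $u$. The next theorem is proved in Section~\ref{sec:consistency}.

\begin{theorem}\label{thm:omnibus}
Take $\tau\equiv1$ and choose $m\to\infty$ with $m^5\zeta_n\to0$.
\begin{itemize}
\item[(a)] Under $H_0$ we have $\hat D_n\Rightarrow\sup|K|$. If \eqref{eq:rate} holds with $G(t,u)\not\equiv tu$, then $\hat D_n\to\infty$ in probability.
\item[(b)] There is a randomized modification of the network for which (a) and Theorem~\ref{thm:construction} remain true, and whose frontier gives a test of asymptotic level $\alpha$ with the following property. Its power tends to $1$ under the alternatives in (a), and also whenever $U_1,U_2,\dots$ is stationary and ergodic, almost surely has no ties, satisfies \eqref{eq:rate}, and is not iid uniform.
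\end{itemize}
\end{theorem}

\section{The Frontier of a Network}\label{sec:frontier}

We first express the frontier through order statistics of initial segments of the data. Write $Q_{j,k}$ for the $k$th smallest of $U_1,\dots,U_j$, and define the \emph{slack}
\[
L_j(u,i)=Z_j(u)-r(j,i).
\]
Part (a) of the next lemma is the min-plus formula of \cite{Sep,Tiskin,CP,Pflueger}, and part (b) is a standard property of the Bruhat order \cite[Ch.~2]{BB}. We include the short proof.

\begin{lemma}\label{lem:max}
For every network and all $U_1,\dots,U_n\in[0,1]$, the following hold.
\begin{itemize}
\item[(a)] The number of entries at most $u$ among the first $i$ outputs is $i+\min_{0\le j\le n}L_j(u,i)$.
\item[(b)] At least $r(j,i)$ of the first $j$ inputs end among the first $i$ outputs.
\item[(c)] We have $M_i\le u$ if and only if $L_j(u,i)\ge0$ for all $j$. Equivalently,
\begin{equation}\label{eq:max}
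M_i=\max\{Q_{j,r(j,i)}:\ r(j,i)\ge1\}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For a sequence $H=(H_0,\dots,H_n)$, let $\mathsf A_k$ replace $H_k$ by $\min\{H_{k-1}+1,H_{k+1}\}$. This map is monotone, and it commutes with pointwise minima and with the addition of constants. If $H_i$ counts the entries at most $u$ among the first $i$ entries of an array, then $\mathsf S_k$ acts on $H$ as $\mathsf A_k$. Let $\mathsf A$ be the composition corresponding to the network.

Take a decreasing array and a threshold exceeded by exactly its first $j$ entries. By the definition of $r$, the map $\mathsf A$ sends the sequence $i\mapsto(i-j)^+$ to $i\mapsto i-r(j,i)$. Applying $\mathsf A$ to the identity $Z_i(u)=\min_j\{Z_j(u)+(i-j)^+\}$ gives (a), and (c) follows because $L_0=0$.

For (b), let $H_i$ count the entries in the first $i$ positions that started beyond position $j$. Initially $H_i=(i-j)^+$. The operator $\mathsf S_k$ changes at most $H_k$, and the increments of $H$ remain in $\{0,1\}$. The new sequence is therefore at most $\mathsf A_kH$. By monotonicity, the final value of $H_i$ is at most $i-r(j,i)$.
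\end{proof}

We will repeatedly use the discrepancy $\varepsilon_n=n^{-1}\max_{j\le n}\sup_u|Z_j(u)-ju|$. Under $H_0$ it is $O_{\p}(n^{-1/2})$, and it tends to $0$ almost surely by the Glivenko--Cantelli theorem. For any data,
\begin{equation}\label{eq:quantile}
|Q_{j,k}-k/j|\le n\varepsilon_n/j,\qquad 1\le k\le j\le n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
For $i=\fl{ns}$, only indices $j>\gamma n$ occur in \eqref{eq:max}. The first claim thus follows from \eqref{eq:quantile}.

Write $\mu=\mu(s)$ and note that $\mu\ge s>0$. The set $T=\{t>0:\rho(t,s)=t\mu\}$ is a nonempty compact subset of $[\gamma,1]$. By an almost sure representation we may assume that $K_n\to K$ uniformly. Fix $x\in\mathbb R$ and put $u=\mu+x/\sqrt n$. Uniformly in $t\in[\gamma,1]$,
\[
n^{-1/2}L_{\fl{nt}}(u,i)=K(t,\mu)+tx+\sqrt n\,\big(t\mu-\rho(t,s)\big)+o(1).
\]
The continuous function $t\mu-\rho(t,s)$ is nonnegative on $[\gamma,1]$ and vanishes exactly on $T$. Hence the minimum of the left side converges to $\min_{t\in T}\{K(t,\mu)+tx\}$. This limit is positive if $x$ exceeds $\max_{t\in T}\{-K(t,\mu)/t\}$ and negative if $x$ is smaller. Lemma~\ref{lem:max}(c) gives the second claim. The same representation serves every $s$, so the convergence is joint.
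\end{proof}

\section{The Cost of Information}\label{sec:converse}

Here we prove Theorem~\ref{thm:converse}. The profile records where the maximum in \eqref{eq:max} can be attained. We show that each such point forces many swaps, and that the frontier can be computed from the data after they have been coarsened according to the profile.

\subsection{Preliminaries}

For $h\in\HH$ put
\[
h_{n,i}(u)=n\int_{(i-1)/n}^{i/n}h(t,u)\dd t,\qquad \Delta_n(h)=n^{-1/2}\sum_{i=1}^nh_{n,i}(U_i).
\]
Under $H_0$, the variable $\Delta_n(h)$ is centred, has variance at most $\|h\|^2$, and is asymptotically $N(0,\|h\|^2)$. Squared Hellinger distance is subadditive over products, so
\begin{equation}\label{eq:tv}
\limsup_n d_{\mathrm{TV}}(\p_{n,h},\p_{n,g})\le\tfrac12\|h-g\| .
\end{equation}
In particular, the choice of densities with a given score is immaterial. For bounded $h$ we take $f_{n,i}=1+n^{-1/2}h_{n,i}$. A Taylor expansion for bounded $h$, and \eqref{eq:tv} in general, give the usual expansion
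\begin{equation}\label{eq:lan}
\log\frac{\mathrm d\p_{n,h}}{\mathrm d\p_{n,0}}=\Delta_n(h)-\tfrac12\|h\|^2+o_{\p}(1)\quad\text{under }H_0 .
\end{equation}
By Le Cam's lemmas \cite[Ch.~6]{vdV}, the laws $\p_{n,h}$ are contiguous to $\p_{n,0}$, and $\Delta_n(g)$ is asymptotically $N(\langle g,h\rangle,\|g\|^2)$ under $\p_{n,h}$.

\begin{lemma}\label{lem:profile}
Let $\tau$ be a profile.
\begin{itemize}
\item[(a)] We have $\kappa(\tau)=\frac12\int_0^1t\,\big(1-\sum_I|I|^2\big)\dd t$, where $I$ runs over the gaps at time $t$.
\item[(b)] As $\eta\downarrow0$, we have $\kappa(\tau^\eta)\to\kappa(\tau)$ and $\Pi_{\tau^\eta}h\to\Pi_\tau h$ for every $h\in\HH$.
\item[(c)] There are finite sets $C_k\subset[0,1]$ with $\kappa(\tau\one_{C_k})\to\kappa(\tau)$.
\item[(d)] The range of $\Pi_\tau$ is the closed linear span of the functions
\[
e_{t,u}(t',u')=\one\{t'\le t\}\big(\one\{u'\le u\}-u\big),\qquad t\le\tau(u).
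\]
\end{itemize}
\end{lemma}

\begin{proof}
For $0<u<v<1$ we have
\begin{equation}\label{eq:layer}
\tfrac12\big(\max\nolimits_{[u,v]}\tau\big)^2=\int_0^1t\,\one\{[u,v]\cap\Lambda_t\neq\emptyset\}\dd t .
\end{equation}
The interval misses $\Lambda_t$ exactly when $u$ and $v$ lie in the same gap, which gives (a).

By upper semicontinuity, $\max_{[u,v]}\tau^\eta\downarrow\max_{[u,v]}\tau$ whenever $u\le v$. This proves the first claim in (b). It also shows that each compact subinterval of a gap of $\tau$ eventually lies in a gap of $\tau^\eta$ at the same time. For continuous $h$ it follows that $\Pi_{\tau^\eta}h\to\Pi_\tau h$ pointwise and boundedly. The general case follows by density.

For each closed interval with rational endpoints, choose a point at which $\tau$ attains its maximum over the interval. Let $C$ be the countable set of chosen points. For every $t$, the set $C\cap\{\tau\ge t\}$ is dense in $\{\tau\ge t\}$. Let the finite sets $C_k$ increase to $C$. If $(u,v)$ meets $\Lambda_t$, then it eventually meets $C_k\cap\Lambda_t$. If only $[u,v]$ meets $\Lambda_t$, then $u$ or $v$ is an endpoint of a gap, and such pairs form a null set. Now (c) follows from \eqref{eq:layer}.

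Each function in (d) is fixed by $\Pi_\tau$. Suppose that $g=\Pi_\tau g$ is orthogonal to all of them, and put $\bar g(t,u)=\int_0^ug(t,v)\dd v$. For each $u$, orthogonality gives $\bar g(t,u)=0$ for almost every $t\le\tau(u)$. Using this for $u\in C$, we see that for almost every $t$ the continuous function $\bar g(t,\cdot)$ vanishes on $\Lambda_t$. It is affine on each gap, so it vanishes everywhere. Thus $g=0$.
\end{proof}

\subsection{The profile and the number of swaps}

Pass to a subsequence along which $\rho_n\to\rho$ uniformly. Let $\Gamma$ be the set of $(t,u)\in[0,1]^2$ for which there is $s\in[0,1]$ with
\begin{equation}\label{eq:contact}
\rho(t,s)=tu\qquad\text{and}\qquad\rho(t',s)\le t'u\ \text{ for all }t'\in[0,1].
\end{equation}
This set is compact, and taking $s=0$ shows that it contains every point $(0,u)$. Therefore
\[
\tau(u)=\max\{t:(t,u)\in\Gamma\}
\]
is a profile. Until further notice we work under $H_0$, on the almost sure event that there are no ties and $\varepsilon_n\to0$.

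Fix $u$, put $t=\tau(u)$, and take $s$ as in \eqref{eq:contact}. Let $i=\fl{ns}$ and $j=\fl{nt}$. By Lemma~\ref{lem:max}(a) and the inequality in \eqref{eq:contact}, only $o(n)$ of the first $i$ outputs exceed $u$. By Lemma~\ref{lem:max}(b) and the equality in \eqref{eq:contact}, at least $ntu-o(n)$ of these outputs come from the first $j$ inputs. But only $ntu+o(n)$ of the first $j$ inputs are at most $u$. Hence all but $o(n)$ of them end among the first $i$ outputs. It follows that the network reverses all but $o(n^2)$ of the pairs of observations with
\[
a<b\le n\tau(u),\qquad U_b\le u<U_a .
\]

Apply this to each $u$ in the finite set $C_k$ of Lemma~\ref{lem:profile}(c). The empirical measure of the points $(a/n,U_a)$ converges to Lebesgue measure. The number of pairs satisfying the display for some $u\in C_k$ is therefore $(\kappa(\tau\one_{C_k})+o(1))n^2$. Each swap reverses exactly one pair. Letting $k\to\infty$ proves Theorem~\ref{thm:converse}(a).

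\subsection{Coarsening the data}

Fix $\eta>0$ and let $\Lambda_t^\eta$ be the sets associated with $\tau^\eta$. Define $\tilde M_i$ as in \eqref{eq:max}, but keep only the terms with $Q_{j,r(j,i)}\in\Lambda^\eta_{j/n}$. An empty maximum is $0$. Clearly $\tilde M\le M$ for all data. We claim that
\begin{equation}\label{eq:same}
\tilde M=M\quad\text{for all large }n .
\end{equation}
Otherwise, for infinitely many $n$ there are $i$ and $j$ with $M_i=Q_{j,r(j,i)}$ and $j/n>\tau^\eta(M_i)$. Pass to a further subsequence along which $(j/n,i/n,M_i)\to(t,s,u)$. We have $L_{j'}(M_i,i)\ge0$ for all $j'$, with equality at $j'=j$. Dividing by $n$ and taking limits gives \eqref{eq:contact}, so $t\le\tau(u)$. For large $n$ we then have $\tau^\eta(M_i)\ge\min\{1,\eta+t\}\ge j/n$, a contradiction.

Let $\psi_t(u)=u$ for $u\in\Lambda^\eta_t$, and otherwise let $\psi_t(u)$ be the midpoint of the gap of $\Lambda^\eta_t$ containing $u$. This map is nondecreasing, and $\psi_t\circ\psi_{t'}=\psi_t$ for $t'\le t$. Put $Y_i=\psi_{i/n}(U_i)$. Then $\psi_{j/n}(Q_{j,k})$ is the $k$th smallest of $\psi_{j/n}(Y_1),\dots,\psi_{j/n}(Y_j)$. It determines whether $Q_{j,k}\in\Lambda^\eta_{j/n}$, and in that case it equals $Q_{j,k}$. Thus $\tilde M$ is a function of $Y=(Y_1,\dots,Y_n)$.

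\begin{proof}[Proof of Theorem~\ref{thm:converse}(b)]
By \eqref{eq:tv} we may assume that $h$ is bounded. Put $g=\Pi_{\tau^\eta}h$. For a uniform variable $U$ we have $g(t,U)=\e[h(t,U)\mid\psi_t(U)]$. If $t\le i/n$, then $\psi_{i/n}$ is a function of $\psi_t$. Hence $g_{n,i}(U)$ and $h_{n,i}(U)$ have the same conditional expectation given $\psi_{i/n}(U)$. It follows that $Y$, and therefore $\tilde M$, has the same law under $\p_{n,h}$ and $\p_{n,g}$.

By \eqref{eq:same} and contiguity, $\tilde M=M$ with probability tending to $1$ under both laws. By \eqref{eq:tv}, the upper limit of the distance in (b) is thus at most $\frac12\|\Pi_{\tau^\eta}h-\Pi_\tau h\|$. Let $\eta\downarrow0$ and use Lemma~\ref{lem:profile}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}(c)]
By upper semicontinuity there are $\eta>0$, $t_0<1$ and an open interval $I\subset(0,1)$ with $\tau^\eta<t_0$ on $I$. Let $\theta$ be an increasing homeomorphism of $[0,1]$ with $\theta(u)<u$ on $I$ and $\theta(u)=u$ elsewhere. Put $U_i'=\theta(U_i)$ for $i>t_0n$, and $U_i'=U_i$ otherwise. For $i>t_0n$ the interval $I$ lies in a single gap of $\Lambda^\eta_{i/n}$, so $U$ and $U'$ give the same $Y$. The frontier is monotone in the data. For large $n$, \eqref{eq:same} therefore gives
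\[
M(U')\le M(U)=\tilde M(U)=\tilde M(U')\le M(U').
\]
Under this coupling the two frontiers are eventually identical.
\end{proof}

\section{Analyzing the Optimal Networks}\label{sec:construction}

We now prove Theorems~\ref{thm:construction} and~\ref{thm:power}. For later use we allow two modifications of the procedure. First, for $0<a<m$ the cut point may be $p_a=\fl{an/m}+\xi_a$, with an offset $\xi_a\in\{0,\dots,m-1\}$. Second, directly after an active stage $l$ with $a_l<m$, we may append one unlisted position from $p_{a_l}+1,\dots,p_{a_l}+m$. This \emph{extra entry} takes place $i_l+1$ in the list. All estimates below are uniform in these choices and in $l$, and $n$ is assumed large.

\subsection{The readings}

Define the \emph{windows} $J_b=\{p_b,\dots,p_b+m\}$ for $0<b<m$, and $J_m=\{n\}$. Every element of a window is at least $n/(2m)$. Put $v_l=u_l-\delta/a_l$.

\begin{lemma}\label{lem:windows}
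Let $l$ be active and write $a=a_l$.
\begin{itemize}
\item[(a)] Let $i=i_l$, or let $i=i_l+1$ if an extra entry follows stage $l$. For all data, $M_i\le u$ if and only if $L_j(u,i)\ge0$ for all $j$ in the windows. Thus the maximum in \eqref{eq:max} may be restricted to the windows.
\item[(b)] For $j\in J_a$ we have $r(j,i_l)/j=v_l+o(m^{-4})$. For $j$ in any other window,
\[
r(j,i_l)/j\le v_l-\tfrac12m^{-4}+o(m^{-4}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Since $u_l\le1-m^{-2}$, the stages never list any of the first $m$ positions of a block. Between consecutive windows, and also before the first one, the positions among the first $i$ of the list thus form a final segment. Now
\[
L_j(u,i)-L_{j-1}(u,i)=\one\{U_j\le u\}-\one\{j\text{ is among the first $i$ listed}\}.
\]
On each such stretch the slack is first nondecreasing and then nonincreasing, so its minimum is attained at an end. Since $L_0=0$, part (a) follows from Lemma~\ref{lem:max}(c).

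Rounding, offsets and extra entries change $r(j,i_l)$ and $j$ by $O(m^2)$. They change the ratio by $O(m^3/n)=o(m^{-4})$. Up to this error, the ratio on $J_b$ is $u_l-\delta/b$ for $b\le a$, and $1/b-1/a\ge m^{-2}$ if $b<a$. A block beyond $a$ has at most $(u_l-2\delta)n/m$ positions listed by the stages. For $b=a+x>a$ the ratio is therefore at most $u_l-\delta(1+2x)/(a+x)$, and
\[
\frac{1+2x}{a+x}-\frac1a=\frac{x(2a-1)}{a(a+x)}\ge\frac1m .
\]
Since $\delta m^{-2}=\frac12m^{-4}$, part (b) follows.
\end{proof}

Let $\mathcal E_n$ be the event that the data have no ties and $\varepsilon_n\le m^{-5}/20$. Its probability tends to $1$ under $H_0$.

\begin{lemma}\label{lem:reading}
On $\mathcal E_n$, every active stage $l$ satisfies $|M_{i_l}-v_l|\le m^{-4}/5$. The minimum of $L_j(M_{i_l},i_l)$ over $j\in J_{a_l}$ is $0$, and $L_j(M_{i_l},i_l)\ge1$ on all other windows. Moreover,
\begin{equation}\label{eq:recover}
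|\hat K_l-K_n(p_{a_l}/n,M_{i_l})|\le m/\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
On the windows we have $n\varepsilon_n/j\le m^{-4}/10$. By \eqref{eq:quantile} and Lemma~\ref{lem:windows}, the maximum in \eqref{eq:max} is attained at some $j\in J_{a_l}$ and lies within $m^{-4}/5$ of $v_l$. There are no ties, so the slack at this $j$ is $0$. The slack is nonnegative everywhere by Lemma~\ref{lem:max}(c). On the other windows,
\[
L_j(M_{i_l},i_l)\ge jM_{i_l}-n\varepsilon_n-r(j,i_l)\ge jm^{-4}\big(\tfrac12-\tfrac15-\tfrac1{10}-o(1)\big)\ge1 .
\]
Finally, the slack changes by at most $1$ per step in $j$, so it lies in $[0,m]$ at $j=p_{a_l}$. This gives \eqref{eq:recover}.
\end{proof}

For the stage defining $\hat K_n(t,u)$, the point $(p_{a_l}/n,M_{i_l})$ is within $O(1/m)$ of $(t,u)$ on $\mathcal E_n$. The uniform approximation in Theorem~\ref{thm:construction} now follows from \eqref{eq:recover} and the asymptotic equicontinuity of $K_n$.

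\subsection{The size}

We count the inversions of the listing. Give the $k$th position from the right in a block the coordinate $km/n$. Discard the pairs within one block, and the pairs involving block $1$, an extra entry, or a coordinate exceeding $1$. There are $O(n^2/m)$ of these.

A remaining pair has coordinates $y,y'$ in blocks $b<b'$. Within a stage, and also in the final step, positions are appended from left to right. The pair can therefore be inverted only if some active stage $l$ lists its right member and leaves its left member unlisted. Then $b'\le a_l$ and $y'\le u_l<y$, so
\[
b'/m\le\max\nolimits_{[y',y]}\tau^{1/m}.
\]
For given $y'<y$, this leaves at most $\frac12m^2(\max_{[y',y]}\tau^{1/m})^2$ choices of $b<b'$. For $u\in(y'-m/n,y']$ and $v\in(y-m/n,y]$, the maximum is at most $\max_{[u,v]}\tau^{2/m}$. These squares are disjoint and have area $m^2/n^2$. Summing over them, the size is at most $n^2\kappa(\tau^{2/m})+O(n^2/m)$. Lemma~\ref{lem:profile}(b) gives the bound in Theorem~\ref{thm:construction}.

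\subsection{The power}\label{sec:power}

Let $g=\Pi_\tau h\neq0$. By Lemma~\ref{lem:profile}(d) there are finite linear combinations $g_k$ of the functions $e_{t,u}$, $t\le\tau(u)$, with $g_k\to g$. Let $T_{n,k}$ be the same combination of the variables $\hat K_n(t,u)$. Since $\Delta_n(e_{t,u})=K_n(t,u)+O(n^{-1/2})$, we have $T_{n,k}=\Delta_n(g_k)+o_{\p}(1)$ under $H_0$ for each $k$. The variance of $\Delta_n(g_k)-\Delta_n(g)$ is at most $\|g_k-g\|^2$. If $k=k_n\to\infty$ slowly enough, then $T_{n,k}=\Delta_n(g)+o_{\p}(1)$ under $H_0$, and by contiguity also under $\p_{n,h}$.

Reject when $T_{n,k}>z_\alpha\|g\|$. As $\langle g,h\rangle=\|g\|^2$, this test has asymptotic level $\alpha$ and limiting power $\Phi(\|g\|-z_\alpha)$. This completes the proof of Theorem~\ref{thm:construction}.

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Write $V=V_h(c)$ and $\lambda=\exp(Vz_\alpha-V^2/2)$, and let $N$ be standard normal. Consider deterministic networks within the budget and tests $\varphi_n\in[0,1]$ based on their frontiers. By Theorem~\ref{thm:converse}, every subsequence has a further subsequence along which $\e_{n,h}\varphi_n-\e_{n,g}\varphi_n\to0$, for some $g\in\HH$ with $\|g\|\le V$. Along it, \eqref{eq:lan} gives
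\begin{align*}
\limsup\,(\e_{n,h}\varphi_n-\lambda\e_{n,0}\varphi_n)
&\le\e\big(e^{\|g\|N-\|g\|^2/2}-\lambda\big)^+\\
&\le\e\big(e^{VN-V^2/2}-\lambda\big)^+=\Phi(V-z_\alpha)-\lambda\alpha .
\end{align*}
The bound therefore holds along the full sequence. It extends to random networks, because for each $n$ some realization of the network makes the difference on the left at least as large as its average. If $\limsup\e_{n,0}\varphi_n\le\alpha$, the bound on the power follows.

If $V=0$, the constant test attains the bound. Otherwise apply Theorem~\ref{thm:construction} to profiles $\tau_k$ with $\kappa(\tau_k)\le c$ and $\|\Pi_{\tau_k}h\|\to V$, and let $k$ grow slowly with $n$.
\end{proof}

\section{Consistency}\label{sec:consistency}

It remains to prove Theorem~\ref{thm:omnibus}. Now $\tau\equiv1$, so every stage is active. We continue to allow the modifications of Section~\ref{sec:construction}.

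\subsection{Changes in distribution}

The null limit of $\hat D_n$ follows from \eqref{eq:recover}, since on $\mathcal E_n$ every point of the square is within $O(1/m)$ of some $(p_{a_l}/n,M_{i_l})$.

Suppose that \eqref{eq:rate} holds with $G\not\equiv tu$. It suffices to find a stage $l=l_n$ such that $|M_{i_l}-v_l|\ge m^{-4}/4$ with probability tending to $1$. Indeed, \eqref{eq:reading} and Lemma~\ref{lem:windows}(b) then give $|\hat K_l|\ge\sqrt n/(10m^5)\to\infty$.

\emph{Case I:} $G(t,u)<tu$ at some point. Choose $u'$ with $G(t,u)/t<u'<u$, and choose stages with $a_l/m\to t$ and $u_l\to u'$. Then $n^{-1}L_{p_{a_l}}(u,i_l)\to G(t,u)-tu'<0$ in probability. Hence $M_{i_l}>u$ with probability tending to $1$, while $v_l\to u'$.

\emph{Case II:} $G\ge tu$ everywhere, and $G(t,u)>tu$ at some point. Choose $u'$ with $u<u'<G(t,u)/t$, and choose stages as before. With probability tending to $1$, we have $L_j(u,i_l)>0$ throughout $J_{a_l}$. The terms of \eqref{eq:max} from this window are then at most $u$. Since $G\ge tu$ everywhere, \eqref{eq:rate} also gives $Q_{j,k}\le k/j+O_{\p}(m\zeta_n)$ uniformly over the windows. By Lemma~\ref{lem:windows} and $m^5\zeta_n\to0$, we obtain $M_{i_l}\le v_l-\frac12m^{-4}+o_{\p}(m^{-4})$. This proves Theorem~\ref{thm:omnibus}(a).

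\subsection{Serial dependence}

The idea is to use the extra entries to run a small network inside each window. The frontier of the large network will tell us whether the frontier of the small one stays below prescribed levels.

A \emph{pattern} $P$ of length $d$ consists of a listing $\sigma$ of $\{1,\dots,d\}$ and rational levels $0<q_1<\dots<q_d<1$. Write $M^\sigma(y)$ for the frontier of $y\in[0,1]^d$ under a network with this listing, and put
\[
E_P=\{y:\ M^\sigma_k(y)\le q_k\text{ for }k=1,\dots,d\}.
\]

\begin{lemma}\label{lem:identify}
The law of a random vector $y\in(0,1)^d$ with almost surely distinct coordinates is determined by the probabilities of the sets $E_P$, as $P$ ranges over the patterns of length $d$.
\end{lemma}

\begin{proof}
Fix $\sigma$. By inclusion--exclusion, these probabilities determine the probability that $M^\sigma(y)$ lies in any rational box $\prod_k(q_k,q_k']$ with $0<q_1<q_1'<q_2<\dots<q_d'<1$. They therefore determine the law of $M^\sigma(y)$ restricted to strictly increasing vectors. The frontier is strictly increasing exactly when the network sorts $y$, and it is then the vector of order statistics.

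Let $\pi_y$ list the positions of $y$ in increasing order of their values, and write $r_\pi$ for the counts of a listing $\pi$. Apply Lemma~\ref{lem:max}(c) with $u$ equal to each order statistic. It shows that the network sorts $y$ if and only if $r_{\pi_y}\ge r_\sigma$ pointwise. Let $\nu_\pi$ be the law of the order statistics restricted to the event $\{\pi_y=\pi\}$. We have determined the measure
\[
\sum_{\pi:\ r_\pi\ge r_\sigma}\nu_\pi
\]
for every $\sigma$. Pointwise comparison of counts is a partial order on the finite set of listings, namely the Bruhat order. Induction along it determines each $\nu_\pi$, and hence the law of $y$.
\end{proof}

\emph{The modified network.} Enumerate the patterns as $P_1,P_2,\dots$. Let $R$ be the largest integer at most $m^{1/3}$ such that each of $P_1,\dots,P_R$ satisfies $d\le m^{1/4}$, $q_d\le1-1/m$ and $q_{k+1}-q_k>1/m$ for all $k<d$. Then $R\to\infty$. Assign these patterns cyclically to the windows $a=1,\dots,m-1$, so that each is used at least $m^{2/3}/2$ times. Draw the offsets $\xi_a$ independently and uniformly from $\{0,\dots,m-1\}$.

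Suppose that window $a$ has the pattern $(\sigma,q_1,\dots,q_d)$. For $k=1,\dots,d$, let $l(k)$ be the first stage $l$ with $a_l=a$ and $u_l\ge q_k$. These stages exist and are distinct. After stage $l(k)$, append the extra entry $p_a+\sigma(k)$. From the frontier we compute
\[
\chi_a=\one\{M_{i_{l(k)}+1}=M_{i_{l(k)}}\text{ for }k=1,\dots,d\}.
\]
Let $\bar\chi_P$ be the average of $\chi_a$ over the windows with pattern $P$, and let $|E_P|$ be the Lebesgue measure of $E_P$. We reject $H_0$ if Step~5 rejects, or if
\begin{equation}\label{eq:second}
\max_{P\in\{P_1,\dots,P_R\}}\big|\bar\chi_P-|E_P|\big|>m^{-1/4}.
\end{equation}

\emph{What $\chi_a$ records.} Put $y^a=(U_{p_a+1},\dots,U_{p_a+d})$ and $\hat q_k=M_{i_{l(k)}}$. Define
\[
W(u,k)=\min_{0\le j\le d}\Big(\#\{j'\le j:y^a_{j'}\le u\}-r_\sigma(j,k)\Big)\le0 .
\]
This is nondecreasing in $u$ and nonincreasing in $k$, and $W(u,0)=0$. When $k$ extra entries of the window have been listed, the minimum of the slack at level $u$ over $J_a$ equals the slack at $p_a$ plus $W(u,k)$.

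Work on $\mathcal E_n$. By Lemma~\ref{lem:reading}, just before the $k$th extra entry this minimum is $0$ at level $\hat q_k$. The extra entry leaves the slack at $p_a$ unchanged, and the slack on the other windows remains nonnegative. By Lemma~\ref{lem:windows}(a), the frontier stays constant at this step if and only if $W(\hat q_k,k)=W(\hat q_k,k-1)$.

If this equality holds for all $k$, then $W(\hat q_k,k)=0$ for all $k$, by induction and $\hat q_1\le\dots\le\hat q_d$. The converse follows from $W(\hat q_k,k)\le W(\hat q_k,k-1)\le0$. By Lemma~\ref{lem:max}(c) we conclude that
\[
\chi_a=\one\{M^\sigma_k(y^a)\le\hat q_k\text{ for }k=1,\dots,d\}\quad\text{on }\mathcal E_n .
\]
Lemma~\ref{lem:reading} also gives $|\hat q_k-q_k|\le2/m$. Define $E_P^\pm$ like $E_P$, with the levels $q_k\pm2/m$. Then
\begin{equation}\label{eq:sandwich}
\one\{y^a\in E_P^-\}\le\chi_a\le\one\{y^a\in E_P^+\}\quad\text{on }\mathcal E_n .
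\end{equation}
A point of $E_P^+\setminus E_P^-$ has a coordinate within $2/m$ of one of the levels. Under any law with uniform marginals, this set has probability at most $4d^2/m\le4m^{-1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:omnibus}(b)]
Under $H_0$ and given the offsets, the vectors $y^a$ are independent and uniform. Apply Hoeffding's inequality to the averages of both sides of \eqref{eq:sandwich}. For large $n$, the event \eqref{eq:second} has probability at most $\p(\mathcal E_n^c)+2m^{1/3}\exp(-m^{1/6}/4)$, which tends to $0$. The test thus has asymptotic level $\alpha$. Part (a) and Theorem~\ref{thm:construction} were proved with the modifications allowed.

Now let the data be stationary and ergodic, without ties and not iid uniform, and let \eqref{eq:rate} hold. By part (a) we may assume that $G\equiv tu$. Then the marginal is uniform and $\p(\mathcal E_n)\to1$. By Lemma~\ref{lem:identify} there is a pattern $P$ for which $\omega=\p((U_1,\dots,U_d)\in E_P)$ differs from $|E_P|$. This pattern is in use for all large $n$.

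By \eqref{eq:sandwich}, $\bar\chi_P$ differs by $o_{\p}(1)$ from the average of $\one\{y^a\in E_P\}$ over the same windows. Given the data, these indicators are independent, because the offsets are. The conditional mean of each is an average over $m$ consecutive shifts of the sequence. Its $L^1$ distance from $\omega$ does not depend on $a$ by stationarity, and tends to $0$ by the mean ergodic theorem. Hence $\bar\chi_P\to\omega$ in probability, and \eqref{eq:second} holds with probability tending to $1$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection*{Example 1: Bubble sort is suboptimal at every level}

For $k$ passes of bubble sort, the listing is $k+1,\dots,n,k,k-1,\dots,1$. Formula \eqref{eq:max} reduces to $M_i=Q_{\min\{k+i,n\},i}$. If $k=\beta n+O(1)$ with $0<\beta\le1$, then
\[
\rho(t,s)=\min\big\{s,(t-\min\{\beta,1-s\})^+\big\},\qquad\mu(s)=\frac{s}{\min\{\beta+s,1\}}.
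\]
The inverse of $\mu$ is the bubble sort curve of \cite{BJN}. The maximum in Theorem~\ref{thm:curve} is over the single point $t=\min\{\beta+s,1\}$, which explains why the fluctuations are Gaussian. The profile is $\tau(u)=\min\{1,\beta/(1-u)\}$ for $0<u<1$, and
\[
\kappa(\tau)=\frac12\int_0^1v\,\tau(v)^2\dd v=\beta-\tfrac34\beta^2+\tfrac12\beta^2\log\beta .
\]
Bubble sort uses $(\beta-\beta^2/2+o(1))n^2$ comparisons even if it skips the sorted tail. Our network for $\tau$ is strictly smaller, and it is at least as powerful against every local alternative.

It can be much more powerful. Take a bounded nonzero function $g$ with integral $0$. Let $h(t,u)$ equal $g(u)$ for $t\le\beta/2$, equal $-g(u)$ for $\beta/2<t\le\beta$, and vanish afterwards. Then $\Pi_\tau h=h$, so our network has the power of the raw data. On the other hand, $\Delta_n(h)$ is asymptotically equivalent to a function of the relative ranks of $U_1,\dots,U_k$ \cite[Th.~13.5]{vdV}. The bubble sort frontier is symmetric in these observations, so under $H_0$ it is independent of their relative ranks. By \eqref{eq:lan}, no test based on it has limiting power above its level.

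\subsection*{Example 2: The price of detecting a shift}

The ratio $V_h(c)^2/\|h\|^2$ is the fraction of the information that can be retained with $cn^2$ comparisons. For a shift of the Laplace distribution we may take $h(t,u)=\operatorname{sign}(u-\frac12)$. We claim that
\[
V_h(c)^2=\min\{1,\sqrt{8c}\,\}.
\]
The profile $T\one_{\{1/2\}}$ has cost $T^2/8$ and retains information $T$, which gives the lower bound.

For the upper bound, put $b(t)=\int_0^1(\Pi_\tau h)(t,u)^2\dd u\le1$. We show that $b(t)\le2(1-\sum_I|I|^2)$. This is clear if $\frac12\in\Lambda_t$. Otherwise $\frac12$ lies in a gap $(\frac12-x,\frac12+y)$ of length $s=x+y$. Then $b(t)=1-4xy/s$ and $\sum_I|I|^2\le s^2+(\frac12-x)^2+(\frac12-y)^2$, so
\[
2\Big(1-\sum\nolimits_I|I|^2\Big)-b(t)\ge2s(1-2s)+4xy(1+1/s).
\]
The right side is nonnegative for $s\le\frac12$. It is also nonnegative for $s>\frac12$, because $4xy\ge2s-1$ and $1+1/s\ge2s$. Lemma~\ref{lem:profile}(a) now gives $\kappa(\tau)\ge\frac14\int_0^1tb(t)\dd t\ge\frac18\big(\int_0^1b(t)\dd t\big)^2$, as required.

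For a logistic shift we may take $h(t,u)=\sqrt{12}\,(u-\frac12)$, and the information lost is $\int_0^1\sum_I|I|^3\dd t$. We have $(\sum_I|I|^2)^2\le\sum_I|I|^3$. Lemma~\ref{lem:profile}(a) and the Cauchy--Schwarz inequality therefore give
\[
V_h(c)^2\le1-\tfrac34(1-4c)^2,\qquad c\le\tfrac14 .
\]
Full power thus requires $c=1/4$ even against this one classical alternative. The indicator of $\{1/k,\dots,(k-1)/k\}$ has cost $c=(1-1/k)/4$ and retains $1-(1-4c)^2$, so the quadratic order of the loss is correct.

\subsection*{Example 3: A hidden column}

In the first example of \cite{BJN}, iid rows are ordered by an unobserved continuous variable. Transform this variable to a uniform one, and let $G$ be the joint cdf of it and the transformed observation. Then $Z_j(u)/n$ is the bivariate ecdf evaluated at the $j$th order statistic of the hidden variable and at $u$. Since $G$ is $1$-Lipschitz in its first argument, \eqref{eq:rate} holds with $\zeta_n=n^{-1/2}$. By Theorem~\ref{thm:omnibus}(a), the test of Step~5 detects every dependence between the two columns, and no sorting level has to be chosen.

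\section{Discussion and Concluding Remarks}\label{sec:discussion}

For networks of adjacent comparisons, the choice of a sorting algorithm reduces to the choice of a profile. The profile determines the local power through $\Pi_\tau$ and the number of comparisons through $\kappa(\tau)$. At $n^2/4$ comparisons a single frontier loses no local power, and below that constant even consistency against all change points is impossible.

Three problems remain. First, we have not determined the optimal power against local serial dependence. The test in Section~\ref{sec:consistency} inspects only $m$ short stretches of the data and is not designed for that purpose. Second, our results are asymptotic, and the condition $m^{10}/n\to0$ is chosen for a short proof. Good networks for moderate sample sizes will need a more economical design, for which the exact formula \eqref{eq:max} is a starting point. Third, the lower bound relies on a predetermined schedule and on swaps between neighbours. It does not cover algorithms that compare distant entries or that choose their comparisons freely from the data.

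\begin{thebibliography}{99}

\bibitem{AHR} O.~Angel, A.~E.~Holroyd and D.~Romik, \emph{The oriented swap process}, Ann. Probab. \textbf{37} (2009), 1970--1998.

\bibitem{BW} P.~J.~Bickel and M.~J.~Wichura, \emph{Convergence criteria for multiparameter stochastic processes and some applications}, Ann. Math. Statist. \textbf{42} (1971), 1656--1670.

\bibitem{BJN} K.~Bisewski, H.~M.~Jansen and Y.~Nazarathy, \emph{Nonparametric testing via partial sorting}, arXiv:2210.14546 (2022).

\bibitem{BB} A.~Bj\"orner and F.~Brenti, \emph{Combinatorics of Coxeter Groups}, Springer, 2005.

\bibitem{CP} M.~Chan and N.~Pflueger, \emph{Relative Richardson varieties}, Math. Proc. Cambridge Philos. Soc. \textbf{175} (2023), 161--186.

\bibitem{CH} M.~Cs\"org\H{o} and L.~Horv\'ath, \emph{Limit Theorems in Change-Point Analysis}, Wiley, 1997.

\bibitem{Defant} C.~Defant, \emph{Permutons from Demazure products}, arXiv:2505.15630 (2025).

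\bibitem{KP} E.~V.~Khmaladze and A.~M.~Parjanadze, \emph{Functional limit theorems for linear statistics from sequential ranks}, Probab. Theory Related Fields \textbf{73} (1986), 585--595.

\bibitem{Knuth} D.~E.~Knuth, \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}, 2nd ed., Addison-Wesley, 1998.

\bibitem{Pflueger} N.~Pflueger, \emph{An extended Demazure product on integer permutations via min-plus matrix multiplication}, arXiv:2206.14227 (2022).

\bibitem{PT} S.~Presniakov and A.~Tiskin, \emph{Geodesics in the continuous Hecke monoid}, arXiv:2610.26700 (2026).

\bibitem{Sep} T.~Sepp\"al\"ainen, \emph{Coupling the totally asymmetric simple exclusion process with a moving interface}, Markov Process. Related Fields \textbf{4} (1998), 593--628.

\bibitem{Tiskin} A.~Tiskin, \emph{Fast distance multiplication of unit-Monge matrices}, Algorithmica \textbf{71} (2015), 859--888.

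\bibitem{vdV} A.~W.~van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\bibitem{VW} A.~W.~van der Vaart and J.~A.~Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\end{thebibliography}

\end{document}
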